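# Non-Asymptotic Formulas for Variable-Length Intrinsic Randomness with Positive Variational Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshizawa, Saito, and Matsushima gave a general formula for the rate of variable-length intrinsic randomness under the average variational distance. We strengthen it to a one-shot formula for every finite source, with or without a bound $M$ on the output length. With a slack $\tau$ in the distance, its error is $O(\log\log(1/\tau))$, independently of the source. Without a length bound, the rate is always $0$ or $\infty$. We therefore fix bounds $M$ on the length, $\epsilon\in(0,1)$ on the average distance, and $\delta\in[\epsilon,1]$ on the maximum distance. If all source probabilities are at most $M^{-2}$, we determine the optimal mean length in closed form within $(1-\epsilon/\delta)\log\log M+O(1)$, and we show that this gap is attained. For nonuniform memoryless sources on a finite alphabet, we obtain third-order expansions with remainder $O(1)$.

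## I. Introduction

Variable-length intrinsic randomness is the problem of converting a source output into a string that is almost uniform given its length. The deviation from uniformity can be measured by

- (i) the maximum variational distance over the lengths [2], [3], [4],
- (ii) the average variational distance over the lengths [1], [2].

For (i) with vanishing distance, Vembu and Verdú [3] and Han [4] found the optimal rate. For (ii), Yoshizawa, Saito, and Matsushima [1] allowed a positive distance and gave first- and second-order general formulas, as a counterpart of variable-length resolvability [5]. Their later paper [2] gives general formulas for both criteria, together with bounds and a memoryless formula for (i). (Our description of [2] is based on its abstract.)

Such rate formulas determine the mean length up to $o(n)$ or $o(\sqrt n)$. Expansions with remainder $O(1)$ are known for exactly uniform generation from generic finite-memory sources [8], and for compression of memoryless sources allowing errors [10].

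This paper treats (i) and (ii) together for finite sources, and proves the following.

1. The main theorem of [1] has a one-shot form whose error depends on a slack in the distance but not on the source (Theorem 2).
2. The rate in [1] takes only the values $0$ and $\infty$ (Theorem 3). A finite positive rate thus needs a further constraint, such as a bound on the length or on the maximum distance.
3. Under such bounds, and for sources with small probabilities, the mean length has a closed form. Its error is $O(1)$ for (i) and doubly logarithmic otherwise (Theorem 4). The coefficient of the doubly logarithmic term is optimal (Theorem 5).
4. For nonuniform memoryless sources the error is $O(1)$, under (i) and under (ii) with a linear length bound above the entropy (Theorem 6).

We borrow several ideas. Slicing the information spectrum is the method of [3], [4]. Repeatedly removing groups whose size is a power of the alphabet size is due to Elias [7]. Cutting off a tail of the information appears in [9]. Disjoint subsets with equal sums were studied by Erdős and Sárközy [11], and Jin [12] extracts them repeatedly in a different problem. Comparing two spectra to simulate one distribution by another is the approach of [13].

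Sec. II reviews [1]. Sec. III states the main results, and Sec. IV proves them. Sec. V discusses duality, Sec. VI treats memoryless sources, and Sec. VII concludes.

## II. $\epsilon$-Variable-Length Intrinsic Randomness: Review

Let $\mathcal U=\{0,\dots,K-1\}$ with $K\ge2$. Let $\mathcal U^*$ be the set of finite strings over $\mathcal U$, including the null string $\Lambda$. Logarithms have base $K$, and $z^+=\max\{z,0\}$.

Let $X$ have distribution $P$ on a finite set $\mathcal X$. We ignore points of probability zero and call the others *atoms*. Put $\iota(x)=\log(1/P(x))$ and $P_{\max}=\max_xP(x)$.

For a mapping $\varphi:\mathcal X\to\mathcal U^*$, let $L(x)$ be the length of $\varphi(x)$. Put $\mathcal D_m=\{x:L(x)=m\}$ and $p_m=P(\mathcal D_m)$. For $p_m>0$, let $d_m$ be the variational distance between the law of $\varphi(X)$ given $L=m$ and the uniform law on $\mathcal U^m$. The average and maximum variational distances are
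$$\bar d=\sum_mp_md_m,\qquad d_{\max}=\max_md_m .$$

For a general source $\mathbf X=\{X^n\}$ on a finite alphabet, we apply this notation to $X^n$.

**Definition 1 ([1]).** $S_{\rm i}(\epsilon|\mathbf X)$ is the supremum of $\liminf_n\frac1n\mathbb E[L]$ over sequences of mappings with $\limsup_n\bar d\le\epsilon$.

**Definition 2 ([1]).** Let $\mathcal Q_\epsilon$ be the set of $Q$ with $0<Q\le P$ on the atoms and $\sum_xQ(x)\ge1-\epsilon$. Put
$$G^{[\epsilon]}(X)=\sup_{Q\in\mathcal Q_\epsilon}\mathbb E\Big[\log\frac1{Q(X)}\Big].$$

In [1] the total mass of $Q$ equals $1-\epsilon$. Scaling $Q$ down shows that the supremum is the same.

**Theorem 1 ([1, Theorem 3]).** For every general source and $\epsilon\in[0,1)$,
$$S_{\rm i}(\epsilon|\mathbf X)=\lim_{\tau\downarrow0}\liminf_{n\to\infty}\frac1nG^{[\epsilon+\tau]}(X^n).$$

## III. Non-Asymptotic Variable-Length Intrinsic Randomness

### A. Problem Formulation

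**Definition 3.** For $0\le\epsilon\le\delta\le1$ and $M\in\mathbb N\cup\{\infty\}$,
$$L^*(\epsilon,\delta,M|X)=\sup\{\mathbb E[L]:\ \bar d\le\epsilon,\ d_{\max}\le\delta,\ L\le M\}.$$

The setting of [1] is $\delta=1$, $M=\infty$. Criterion (i) is $\epsilon=\delta$, $M=\infty$.

*Remark 1.* We always have $d_m\ge1-|\mathcal X|K^{-m}$. Hence for $\delta<1$, any $M\ge\log(|\mathcal X|/(1-\delta))$ is equivalent to $M=\infty$.

**Definition 4.** The *level* of an atom is $J(x)=\lfloor\iota(x)\rfloor$. Let $S_j$ be the set of atoms of level $j$, and put $N_j=|S_j|$ and $\pi_j=P(S_j)$. Define
$$\nu(x)=\log N_{J(x)},\qquad v(x)=\min\{\nu(x),M\}.$$

Since $K^{-j-1}<P(x)\le K^{-j}$ on $S_j$,
$$|\nu(x)-\iota(x)-\log\pi_{J(x)}|\le1.\tag{1}$$

### B. Main Results

We write $C_K$ for constants depending only on $K$, and $C$ for constants depending only on $K,\epsilon,\delta$.

**Definition 5.**
$$\hat G_M^{[\epsilon]}(X)=\sup_{Q\in\mathcal Q_\epsilon}\mathbb E\Big[\min\Big\{M,\ \nu(X)+\log\frac{P(X)}{Q(X)}\Big\}\Big].$$

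**Theorem 2.** For every $X$, every $M\le\infty$, $\epsilon\in[0,1)$, and $\tau\in(0,1-\epsilon)$,
$$L^*(\epsilon+\tau,1,M|X)\ge\hat G_M^{[\epsilon]}(X)-3\log\log(K/\tau)-C_K,$$
$$L^*(\epsilon,1,M|X)\le\hat G_M^{[\epsilon+\tau]}(X)+\log\log(K/\tau)+3.$$

*Proof.* See Secs. IV-A and IV-B.

*Remark 2.* For $X^n$ we have $\mathbb E[J]\le n\log|\mathcal X|$, so $H(J)=O(\log n)$. By (1), $\mathbb E|\nu-\iota|=O(\log n)$. A diagonal argument gives
$$S_{\rm i}(\epsilon|\mathbf X)=\lim_{\tau\downarrow0}\liminf_n\tfrac1nL^*(\epsilon+\tau,1,\infty|X^n).$$
Hence Theorem 2 with $M=\infty$ implies Theorem 1, and likewise the second-order formula of [1]. For fixed $\tau$, the error in Theorem 2 does not grow with $n$.

The next elementary observation explains why we introduce $M$ and $\delta$.

**Theorem 3.** Let $\epsilon\in[0,1)$, and let $\mu_n$ be the smallest positive probability of $X^n$. Then $S_{\rm i}(\epsilon|\mathbf X)=\infty$ if $\limsup_n\mu_n\le\epsilon$, and $S_{\rm i}(\epsilon|\mathbf X)=0$ otherwise.

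*Proof.* See Sec. IV-C.

Now fix $0<\epsilon\le\delta\le1$ with $\epsilon<1$, and put
$$\kappa=1-\frac\epsilon\delta,\qquad\beta=\frac{\epsilon(1-\delta)}\delta,\qquad\lambda=\frac\delta{1-\delta}\quad(\text{for }\delta<1).$$
Note that $\epsilon+\kappa+\beta=1$, and that $\lambda\beta=\epsilon$ when $\delta<1$.

**Definition 6.** For a real function $f$, let $q_f$ be the nondecreasing quantile function of $f(X)$. Put
$$\Gamma[f]=\int_\epsilon^1q_f(t)\,dt+\begin{cases}\lambda\displaystyle\int_{1-\beta}^1q_f(t)\,dt,&\delta<1,\\[2mm] \epsilon M,&\delta=1,\end{cases}$$
and $\Gamma(X)=\Gamma[v]$.

Since $\int|q_f-q_{f'}|\le\mathbb E|f-f'|$, we have
$$|\Gamma[f]-\Gamma[f']|\le C\,\mathbb E|f-f'|.\tag{2}$$

**Theorem 4.** For every integer $M\ge K$ and every $X$ with $P_{\max}\le M^{-2}$,
$$\Gamma(X)-\kappa\log\log M-C\le L^*(\epsilon,\delta,M|X)\le\Gamma(X)+C.$$
The upper bound holds without the condition on $P_{\max}$.

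*Proof.* See Secs. IV-D and IV-E.

*Remark 3.* Under criterion (i), $\kappa=0$. By Remark 1, for $0<\delta<1$ and every general source with $\max P_{X^n}=o(n^{-2})$,
$$L^*(\delta,\delta,\infty|X^n)=\frac1{1-\delta}\int_\delta^1q_\nu(t)\,dt+O(1).\tag{3}$$

Both bounds of Theorem 4 are attained up to a constant.

**Theorem 5.** For all large $M$, there are $X$ and $X'$ on the same set, with all probabilities at most $M^{-2}$, such that
$$L^*(\epsilon,\delta,M|X)\le\Gamma(X)-\kappa\log\log M+C,\qquad L^*(\epsilon,\delta,M|X')\ge\Gamma(X')-C.$$
Their probabilities agree pointwise within a factor of $2$, and $|\Gamma(X)-\Gamma(X')|\le C$.

*Proof.* See Sec. IV-F.

## IV. Proofs of Main Results

### A. Proof of the Direct Part of Theorem 2

**[Definitions of notation]**

A *block* of length $m$ is a family of disjoint, possibly empty sets of atoms, called *cells*, indexed by $\mathcal U^m$. The *load* $z_u$ of cell $u$ is its probability. The *mass* of the block is $w=\sum_uz_u$, and its *excess* is
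$$\sum_u(z_u-wK^{-m})^+=\sum_u(wK^{-m}-z_u)^+\le w.$$
An *$\eta$-block* is a block with excess at most $\eta w$. A block of length zero has excess zero.

A partition of the atoms into blocks defines a mapping, which sends each atom to the index of its cell. Subadditivity of $z\mapsto z^+$ gives three facts.

- **(B1)** $p_md_m$ is at most the total excess of the blocks of length $m$.
- **(B2)** Shortening a block, by uniting cells with a common prefix, does not increase its excess.
- **(B3)** Appending $i$ zeros to the indices of an $\eta$-block, and leaving the other cells empty, gives an $(\eta+1-K^{-i})$-block.

For a nonempty set $A$, put $N_j^A=|A\cap S_j|$ and $w_j=P(A\cap S_j)$. Sum over the levels meeting $A$. The bound $N_j/N_j^A\le K\pi_j/w_j$ and the log-sum inequality give
$$\sum_jw_j\log\frac{N_j}{KN_j^A}\le\sum_jw_j\log\frac{\pi_j}{w_j}\le P(A)\log\frac1{P(A)}\le1.\tag{4}$$

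**[Construction of the mapping]**

**Lemma 1.** Let $\eta\in(0,1)$, $R=\lceil K/\eta\rceil$, and $k=2\lceil\log_2R\rceil$. Every nonempty set $A$ of atoms has a partition into $\eta$-blocks such that
$$\sum_{x\in A}P(x)(\nu(x)-L(x))^+\le P(A)\Big(\log\frac k{P(A)}+C_K\Big)+\min\{P(A),\,12kRP_{\max}\}\log k.$$
If the atoms within each level are equiprobable, the right-hand side can be replaced by $C_K$.

*Proof.* See Appendix A.

Fix $Q\in\mathcal Q_\epsilon$. Put $r=\log(P/Q)$, $D=\lceil\log(1/\tau)\rceil$, and $A_i=\{i\le r<i+1\}$ for $0\le i<D$.

Partition each nonempty $A_i$ by Lemma 1 with $\eta=\tau$, and append $i$ zeros to its blocks. Give each atom with $r\ge D$ its own block, of length $\lceil\nu+r\rceil$. Finally, shorten all blocks longer than $M$ to length $M$.

**[Evaluation of the average variational distance]**

On $A_i$ we have $(1-K^{-i})P\le P-Q$. On $\{r\ge D\}$ we have $P\le P-Q+\tau P$. By (B2) and (B3), the excess of each block is at most the sum of $P-Q+\tau P$ over its atoms. By (B1), $\bar d\le\epsilon+\tau$.

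**[Evaluation of the mean length]**

Lemma 1 gives
$$\begin{aligned}\mathbb E[\min\{M,\nu+r\}]-\mathbb E[L]&\le1+\sum_iP(A_i)\Big(\log\frac{k^2}{P(A_i)}+C_K\Big)\\&\le2\log k+\log(D+1)+C_K.\end{aligned}$$
Both $k$ and $D+1$ are at most $C_K\log(K/\tau)$. Taking the supremum over $Q$ completes the proof. ∎

### B. Proof of the Converse Part of Theorem 2

For any mapping $\varphi$, put $c_m=p_mK^{-m}$, $\theta_m=\log(1/c_m)$, and
$$Q(x)=P(x)\min\Big\{1,\frac{c_{L(x)}}{\mathbb P[\varphi(X)=\varphi(x)]}\Big\}.$$
Then
$$0<Q(x)\le\min\{P(x),c_{L(x)}\},\qquad Q(\mathcal D_m)=p_m(1-d_m).\tag{5}$$

Suppose that $\bar d\le\epsilon$ and $L\le M$. Let $E=\{Q\ge\tau P\}$. Put $Q'=Q$ on $E$ and $Q'=\min\{Q,PK^{-L}\}$ elsewhere. Then $Q'\in\mathcal Q_{\epsilon+\tau}$. With $Z=1_EK^{L-\nu}Q/P$, we have pointwise
$$L\le\min\{M,\nu+\log(P/Q')\}+\log(1+Z).\tag{6}$$
Moreover,
$$\mathbb E[Z]=\sum_mp_m\sum_j\Big(\frac1{N_j}\sum_{x\in E\cap\mathcal D_m\cap S_j}\frac{Q(x)}{c_m}\Big).$$

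By (5), the term in parentheses is at most $\min\{1,K^{\theta_m-j}\}$. It vanishes unless $j>\theta_m-\log(K/\tau)$, because $P\le c_m/\tau$ on $E\cap\mathcal D_m$. Thus the levels $j\le\theta_m$ contribute at most $\log(K/\tau)+1$, and the others at most $2$.

Hence $1+\mathbb E[Z]\le5\log(K/\tau)$. Take expectations in (6), and use Jensen's inequality and $\log5<3$. ∎

### C. Proof of Theorem 3

Suppose that $\limsup_n\mu_n\le\epsilon$. Map one least probable atom to a string of length $\lceil n^2/\mu_n\rceil$, and all other atoms to $\Lambda$. Then $\bar d\le\mu_n$ and $\mathbb E[L]\ge n^2$, so the rate is infinite.

Otherwise, there is $\gamma>0$ such that $\mu_n\ge\epsilon+2\gamma$ infinitely often. Any admissible sequence of mappings eventually has $\bar d\le\epsilon+\gamma$. By (5), every atom satisfies
$$\bar d\ge P(x)-Q(x)\ge\mu_n-K^{-L(x)}.$$
Hence $L\le\log(1/\gamma)$ for infinitely many $n$, and the rate is zero. ∎

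### D. Proof of the Direct Part of Theorem 4

We prove a reduction that will also be used in Sec. VI.

**Lemma 2.** Let $M\ge K$ be finite, $P_{\max}\le M^{-2}$, and $\eta=\epsilon/M$. Let $f$ take values in $[0,M]$, and list the atoms in any order in which $f$ is nondecreasing. There is a nonempty set $A$ of consecutive atoms, with $P(A)\le\kappa+2/M$, having the following property. If $A$ has a partition into $\eta$-blocks of length at most $M$ with $\sum_AP(f-L)\le\Delta$, then
$$L^*(\epsilon,\delta,M|X)\ge\Gamma[f]-\Delta-C(1+\mathbb E|f-v|).$$

*Proof.* Put $\epsilon'=\epsilon-\eta$ and $\beta'=\epsilon'(1-\delta)/\delta$. Let $B$ be the longest initial segment with $P(B)\le\epsilon'$. Let $T$ be the longest final segment with $P(T)\le\beta'$.

Since $\epsilon'+\beta'<1$, these segments are disjoint and leave a nonempty set $A$. Each falls short of its bound by less than $M^{-2}$. Therefore
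$$P(A)\le1-\epsilon'/\delta+2M^{-2}\le\kappa+2/M.$$
On $A$ we use the assumed partition.

If $\delta=1$, then $T$ is empty, and we put $B$ into one block of length $M$. Then $\bar d\le\epsilon'+\eta=\epsilon$ and
$$\mathbb E[L]\ge\int_\epsilon^1q_f-\Delta+MP(B)\ge\Gamma[f]-\Delta-2.$$
From now on let $\delta<1$.

**[Construction of the mapping]**

For each level meeting $T$, open a block of length
$$m_j=\min\{M,\lfloor\log(\delta N_j^T/K)\rfloor^+\}.$$
Place the atoms of $T\cap S_j$ one at a time into a cell of least load. Every final load exceeds the average load by at most $K^{-j}$. If $m_j\ge1$, the average load is at least $N_j^TK^{-j-1-m_j}\ge K^{-j}/\delta$. So every load is at most $1+\delta$ times the average. This also holds for $m_j=0$.

Unite the blocks of equal length cell by cell. The resulting block of length $m$ has some mass $a_m$, and its loads are at most $(1+\delta)a_mK^{-m}$.

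For $m=0,\dots,M$ in turn, add unused atoms of $B$ to arbitrary cells of this block. Continue as long as possible while the added mass $b_m$ stays at most $\lambda a_m$. Map any remaining atoms of $B$ to $\Lambda$.

**[Evaluation of the variational distances]**

The enlarged block has excess at most
$$b_m+(\delta a_m-b_m)^+=\max\{b_m,\delta a_m\}\le\delta(a_m+b_m).$$
Since $\eta\le\delta$, all blocks are $\delta$-blocks, and $d_{\max}\le\delta$ by (B1). Also
$$\bar d\le\eta+\delta(1+\lambda)P(T)\le\eta+\lambda\beta'=\epsilon.$$

**[Evaluation of the mean length]**

On $T\cap S_j$ we have $v-m_j\le\log(N_j/N_j^T)+\log(K^2/\delta)$. By (4),
$$\sum_mma_m\ge\sum_TPv-C.$$

If an atom of $B$ remains unused, then $\lambda a_m-b_m<M^{-2}$ for every $m$. Otherwise $\sum_mb_m=P(B)\ge\lambda P(T)-M^{-2}$. In both cases
$$\sum_mm(\lambda a_m-b_m)\le M(M+1)M^{-2}\le2.$$
It follows that
$$\mathbb E[L]\ge\sum_{A\cup T}Pf+\lambda\sum_TPf-\Delta-C(1+\mathbb E|f-v|).$$
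The first sum is at least $\int_\epsilon^1q_f$. The second sum is at least $\int_{1-\beta}^1q_f-2$, because $\beta-P(T)\le2/M$. ∎

Now take $f=v$. Partition $A$ by Lemma 1 and shorten the blocks to length at most $M$. Here $R\le CM$ and $k\le C\log M$, so we may take
$$\Delta\le(\kappa+2/M)\log k+12kRM^{-2}\log k+C\le\kappa\log\log M+C.$$
This proves the lower bound. ∎

### E. Proof of the Converse Part of Theorem 4

Take any mapping, and let $Q$ be as in (5). By the Cauchy–Schwarz inequality,
$$\Big(\sum_xQK^{(L-\nu)/2}\Big)^2\le\sum_x\frac{Q^2}PK^{L-\nu}=\sum_mp_m\sum_j\frac1{N_j}\sum_{x\in\mathcal D_m\cap S_j}\frac{Q(x)^2}{P(x)c_m}.$$
By (5), $Q^2/(Pc_m)\le K^{-|\iota-\theta_m|}$ on $\mathcal D_m$. Hence the sum over $j$ is at most $1+2\sum_{i\ge0}K^{-i}\le5$. Since $z^+\le1.1K^{z/2}$ for all real $z$, we obtain
$$\sum_xQ(x)(L(x)-\nu(x))^+\le3.\tag{7}$$

Let the mapping be admissible. Then $(L-v)^+=(L-\nu)^+$, because $L\le M$. We also use the fact that a measure of mass $s$ bounded above by $P$ integrates $v$ to at most $\int_{1-s}^1q_v$.

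If $\delta=1$, then (7) gives
$$\mathbb E[L]\le\sum_xQL+\bar dM\le\int_{\bar d}^1q_v+\bar dM+3\le\Gamma(X)+3,$$
where the last step uses $q_v\le M$ and $\bar d\le\epsilon$.

If $\delta<1$, put $\lambda_m=d_m/(1-d_m)\le\lambda$. Then $p_m=(1+\lambda_m)Q(\mathcal D_m)$. The measure $Q\lambda_L/\lambda$ is bounded by $P$ and has mass $\bar d/\lambda$. By (7),
$$\mathbb E[L]=\sum_xQ(1+\lambda_L)L\le\int_{\bar d}^1q_v+\lambda\int_{1-\bar d/\lambda}^1q_v+3(1+\lambda).$$
As a function of $\bar d\in[0,\delta]$, the right-hand side has derivative $q_v(1-\bar d/\lambda)-q_v(\bar d)\ge0$ almost everywhere. It is therefore at most $\Gamma(X)+3(1+\lambda)$. ∎

### F. Proof of Theorem 5

**[Construction of the sources]**

Put
$$m_0=\lfloor M/2\rfloor,\quad r=\lfloor\gamma\log M\rfloor,\quad k=\lceil2r/\epsilon\rceil+1,\quad\zeta=4^{-(k+r)}.$$
Choose $\gamma=\gamma(K,\epsilon)>0$ so small that $\zeta\ge M^{-1/2}$ for large $M$.

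At most $2^{k+r}$ vectors in $\mathbb Z_{\ge0}^r$ have coordinate sum at most $k$. For two distinct such vectors $a,a'$ and $y$ uniform on $[1,2]^r$, the probability of $|\langle a-a',y\rangle|<\zeta$ is at most $2\zeta$. There are fewer than $1/(2\zeta)$ pairs. Hence some $y\in[1,2]^r$ satisfies
$$|\langle a-a',y\rangle|\ge\zeta\quad\text{for all these pairs.}\tag{8}$$

The atoms of $X$ form two sets.

- $E_1$ has $N=rK^{m_0}$ atoms. For each $i\le r$, it has $K^{m_0}$ atoms of *type* $i$, each of probability $sy_i$. We choose $s$ so that $P(E_1)=1-\beta$. Then $s\ge\epsilon/(2rK^{m_0})$.
- $E_2$ has $K^M$ equiprobable atoms of total mass $\beta$. It is omitted if $\beta=0$.

Define $X'$ in the same way with all $y_i=1$. For large $M$, both sources have $P_{\max}\le M^{-2}$, and their probabilities agree within a factor of $2$.

For both sources, $\nu=M$ on $E_2$ and $\nu\le\log N<M$ on $E_1$. Since $E_1$ meets at most two levels,
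$$\sum_{E_1}P(\log N-\nu)\le\sum_{j:\,S_j\subset E_1}\frac{2N_j}N\log\frac N{N_j}\le2.$$
By (2), both $\Gamma(X)$ and $\Gamma(X')$ are within $C$ of
$$M-\kappa(M-\log N).\tag{9}$$
Lemma 2 and the last assertion of Lemma 1 prove the claim for $X'$.

**[Evaluation of the mean length]**

Take any mapping of $X$ with $\bar d\le\epsilon$ and $L\le M$. Call a length *short* if it is at most $3M/4$. Let $d$ be the sum of $p_md_m$ over short $m$. Let $F$ be the set of atoms of $E_1$ with short length, and let $b$ be the mass of the atoms of $E_2$ with short length.

By (5), $P(E_1\setminus F)\le\epsilon-d+NK^{-3M/4}$. Thus, for large $M$,
$$P(F)\ge\kappa+d-1/M.\tag{10}$$

Fix a short $m>m_0$. Let $z_u$ be the mass of the atoms of $E_1$ mapped to $u\in\mathcal U^m$. Call $u$ *tight* if $|z_u-c_m|<\zeta s/2$.

Since $c_m\le K^{-m_0}\le(k-1)s$, a tight cell contains at most $k$ atoms of $E_1$. By (8), all tight cells of length $m$ have the same vector of type counts. So at most $K^{m_0}$ of them have $z_u>0$. For these, $z_u\ge s$ and hence $z_u\le2c_m$. The contribution of all tight cells to $\sum_FP(L-m_0)^+$ is therefore at most
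$$\sum_{m>m_0}2p_m(m-m_0)K^{m_0-m}\le1.$$

A cell that is not tight satisfies
$$z_u\le c_m+|z_u-c_m|\le(2k/\zeta)|z_u-c_m|.$$
Also $\sum_u|z_u-c_m|\le2p_md_m+P(E_2\cap\mathcal D_m)$. Hence the atoms of $F$ in such cells have total mass at most $(4k/\zeta)(d+b)$.

For these atoms we use $L-m_0\le\log r+(L-\log N)^+$. For large $M$ we have $L-\log N\le M/4$ on $F$. Splitting $P$ into $Q$ and $P-Q$ and using (7) gives
$$\sum_FP(L-\log N)^+\le3+dM/4.$$
Since $(4k/\zeta)\log r\le M/4$ for large $M$, we conclude that
$$\sum_FP(L-m_0)^+\le4+dM/2+bM/4.\tag{11}$$

By (10), (11), and $M-m_0\ge M/2$,
$$M-\mathbb E[L]\ge(M-m_0)P(F)-\sum_FP(L-m_0)^++\frac{bM}4\ge\kappa(M-m_0)-5.$$
Finally, $M-m_0=M-\log N+\log r$ and $\log r\ge\log\log M-C$. Comparison with (9) completes the proof. ∎

## V. Discussion

Variable-length resolvability [5] and compression [9] spend the permitted error on the least probable atoms, and so remove the upper tail of the information spectrum. Definition 6 gives an explicit dual: it removes the lower tail. The removed mass is not discarded, but is attached to the longest outputs as far as $\delta$ and $M$ allow. Under criterion (i) it is spread over all outputs, which produces the factor $1/(1-\delta)$ in (3).

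Replacing $\iota$ by $\nu$ accounts for the randomness spent on selecting the length. Indeed, (1) shows that $\mathbb E[\nu]$ is within $1$ of $H(X)-H(J)$.

A mass $\kappa$ receives none of the removed atoms, so its cells must be balanced almost exactly. By Theorem 5, the cost of this balancing depends on additive relations among the probabilities. Thus, for $\kappa>0$, no formula that changes by $O(1)$ when the probabilities change by a factor of $2$ can have bounded error.

## VI. Third-Order Variable-Length Intrinsic Randomness

Let $X^n$ be i.i.d. on a finite alphabet. Let $H$ and $V$ be the mean and variance of the single-letter information, and assume $V>0$. With $\Phi$ the standard normal distribution function, put
$$\psi(s)=\frac1{\sqrt{2\pi}}e^{-\Phi^{-1}(s)^2/2}.$$
The $O(\cdot)$ terms may depend on the source and on the fixed parameters.

**Theorem 6.**

(a) For $0<\epsilon\le\delta<1$,
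$$L^*(\epsilon,\delta,\infty|X^n)=nH+\sqrt{nV}\,\big(\psi(\epsilon)+\lambda\psi(\beta)\big)-\tfrac12\log n+O(1).$$

(b) For $0<\epsilon<1$ and $\rho>H$,
$$L^*(\epsilon,1,\lceil n\rho\rceil|X^n)=n\big((1-\epsilon)H+\epsilon\rho\big)+\sqrt{nV}\,\psi(\epsilon)-\tfrac{1-\epsilon}2\log n+O(1).$$

(c) There is $c>0$ such that, for $K^{-cn}\le\delta_n\le1/n$,
$$L^*(\delta_n,\delta_n,\infty|X^n)=nH-\tfrac12\log n+O(1).$$

*Remark 4.* For $\epsilon=\delta$, the coefficient of $\sqrt{nV}$ in (a) is $\psi(\delta)/(1-\delta)$. This exceeds the fixed-length coefficient $\Phi^{-1}(\delta)$ of [6]. Apart from the term $n\epsilon\rho$, (b) is the compression formula of [10] with the sign of the second-order term reversed.

For almost every source, exact uniformity permits only $nH-\frac{|\mathcal X|-1}2\log n+O(1)$ [8]. By (c), an exponentially small distance removes this dependence on the alphabet size.

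*Proof.* Put $M=\lceil n\rho\rceil$. In (a) and (c), take any $\rho>\log|\mathcal X|$, so that the length bound is inactive for large $n$ by Remark 1. Put
$$W=\iota(X^n),\qquad f=\min\{M,(W-\tfrac12\log n)^+\}.$$

Let $F_n$ be the distribution function of a standardized sum of $n$ i.i.d. variables with positive variance and finite third absolute moment. We use the Berry–Esseen bound $\sup|F_n-\Phi|=O(n^{-1/2})$ and its mean version $\int|F_n-\Phi|=O(n^{-1/2})$ [14].

The first bound gives $\pi_j=O(n^{-1/2})$. Gibbs' inequality, with weights proportional to $K^{-|j-nH|/\sqrt n}$, gives $H(J)\le\frac12\log n+O(1)$. So $\log(\sqrt n\,\pi_J)$ is bounded above and its mean is bounded below. Together with (1), this yields
$$\mathbb E|\log(\sqrt n\,\pi_J)|=O(1),\qquad\mathbb E|\nu-W+\tfrac12\log n|=O(1).\tag{12}$$

In particular, $\mathbb E|f-v|=O(1)$. Apply $(|y|-a)^+\le y^2/a$ with $y=W-nH$ and $a$ of order $n$ to get $\mathbb E|f-W+\frac12\log n|=O(1)$. The $L^1$ distance between two distribution functions equals that between their quantile functions. Hence
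$$\int_0^1\big|q_f(t)-nH-\sqrt{nV}\,\Phi^{-1}(t)+\tfrac12\log n\big|\,dt=O(1).$$

Since $\int_s^1\Phi^{-1}=\psi(s)=\psi(1-s)$, both $\Gamma[f]$ and $\Gamma[v]$ have the expansions in (a) and (b). Theorem 4 gives the converse parts. The converse part of (c) follows from (7) and (12), because $\mathbb E[L]\le\mathbb E[\nu]+3+M\delta_n$.

For the direct parts, we fill the gaps in the cells with atoms from deeper levels.

**Lemma 3.** There is $c>0$ such that the following holds for large $n$ and $K^{-cn}\le\eta\le1/M$. Let $A$ be a nonempty set of consecutive atoms in an order in which $W$ is nondecreasing, and put $t_A=\max_AW$. Then $A$ has a partition into $\eta$-blocks of length at most $M$ such that, uniformly in $A$ and $\eta$,
$$\sum_AP(f-L)\le\sum_AP\big(W-t_A+2\log(1/\eta)\big)^++O(1).$$

*Proof.* See Appendix B.

For (a) and (b), apply Lemmas 2 and 3 with this order and $\eta=\epsilon/M$. The positive part in Lemma 3 is $O(\log n)$. It vanishes unless $W$ lies in an interval of length $O(\log n)$, which has probability $O(n^{-1/2}\log n)$. Thus we may take $\Delta=O(1)$.

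For (c), let $A$ contain all atoms and put $\eta=K^{-cn}$. Since $V>0$, the constant $t_A/n$ exceeds $H$. Decrease $c$ so that $t_A-2cn\ge n(H+c)$. The sum on the right of Lemma 3 is then at most $V/c$. Hence $d_{\max}\le\eta\le\delta_n$ and $\mathbb E[L]\ge\mathbb E[f]-O(1)$. ∎

## VII. Conclusion

We strengthened the general formula of [1] to a one-shot formula for every finite source. For sources with probabilities at most $M^{-2}$, we gave a closed form whose worst-case error is $(1-\epsilon/\delta)\log\log M+O(1)$. For nonuniform memoryless sources, we determined the mean length up to $O(1)$ in the three regimes of Theorem 6. We have not determined the constant terms.

## Appendix A: Proof of Lemma 1

**[Subsets with equal sums]**

Our choice of $k$ gives $2^k\ge kR$. We claim that any integers $a_1,\dots,a_N\in\{1,\dots,R\}$ admit at least
$$\max\{N/(4k^2),\ N/(2k)-R\}\tag{13}$$
disjoint nonempty index sets with a common sum. Up to a constant, the first bound is that of [11]. We prove both.

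Let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,N\}$. Put $\alpha_0=1$ and
$$\alpha_r=\max_s\mathbb P[a_{I_1}+\dots+a_{I_r}=s].$$
Since $2^k\alpha_k\ge2^k/(kR)\ge1$, some $r\ge1$ maximizes $2^r\alpha_r$ over $0\le r\le k$. Condition on the sum of $r$ terms taking its most probable value $s$. Under this conditional law, for distinct $b,b'\le r$,
$$\mathbb P[I_b=i]\le\frac{\alpha_{r-1}}{N\alpha_r}\le\frac2N,\qquad\mathbb P[I_b=I_{b'}]\le\frac{\alpha_{r-2}}{N\alpha_r}\le\frac4N.$$

Take a maximal family of $t$ disjoint $r$-element index sets with sum $s$. The tuple $(I_1,\dots,I_r)$ must repeat an index or meet this family. Hence $1\le2r^2(t+1)/N$. A single singleton is always an admissible family, and $\max\{t,1\}\ge N/(4k^2)$. This proves the first bound.

Let $Z\in\mathbb Z^R$ count the occurrences of each value among $a_{I_1},\dots,a_{I_r}$. Under the conditional law, each coordinate of $\frac N{2r}\mathbb E[Z]$ is at most the multiplicity of the corresponding value in $a_1,\dots,a_N$.

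The coordinates of $Z$ sum to $r$. By Carathéodory's theorem, $\mathbb E[Z]=\sum_{b=1}^R\omega_bz^{(b)}$ is a convex combination of possible values of $Z$. We can therefore realize $\lfloor N\omega_b/(2r)\rfloor$ copies of each $z^{(b)}$ by disjoint index sets. This gives at least $N/(2k)-R$ sets with sum $s$.

**[Construction of the blocks]**

For $x\in A\cap S_j$, put $a(x)=\lceil RK^jP(x)\rceil$. Then $1/\eta\le a(x)\le R$, so
$$(1-\eta)a(x)\le RK^jP(x)\le a(x).$$
Cells with a common sum of $a$ have loads in an interval $[(1-\eta)z,z]$. Any $K^m$ such cells form an $\eta$-block.

While $i>0$ atoms of $A\cap S_j$ remain, apply (13) to them. Keep $K^m$ of the resulting sets, with $m$ maximal, and remove them as a block. Then
$$m\ge\log\frac i{4Kk}-1\{i<4kR\}\log k.$$

**[Evaluation of the length]**

Number the atoms of $A\cap S_j$ in reverse order of removal. Atom $t$ is removed when $i\ge t$, so it satisfies
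$$(\nu-L)^+\le\log(4Kk)+\log\frac{N_j}{N_j^A}+\log\frac{N_j^A}t+1\{t<4kR\}\log k.$$

Multiply by $P$ and sum over $A$.

- By (4), the second term contributes at most $P(A)\log(K/P(A))$.
- Since $N^N/N!\le e^N$, the third contributes at most $\sum_jK^{-j}N_j^A\log e\le KP(A)\log e$.
- The atoms with $t<4kR$ have mass at most $4kR\sum_j\max_{S_j}P\le12kRP_{\max}$, and also at most $P(A)$.

This proves the inequality. If each level is equiprobable, use singleton cells instead. Then $m\ge\log i-1$, and the same calculation gives the bound $C_K$. ∎

## Appendix B: Proof of Lemma 3

**[A property of the spectrum]**

We first show that there are $a,h,c_0>0$ such that, for large $n$ and all real $t$,
$$\mathbb E[K^{W-t}1\{W\le t\}]\le a\,\mathbb P[t<W\le t+h]+K^{-c_0n}.\tag{14}$$

Choose two letters with probabilities $p>p'>0$. Put $h=\log(p/p')$ and $\sigma=p'/(p+p')$. Condition on the set of positions occupied by these two letters, and on all other letters. If this set has size $N$, then $W=w+hS$, where $w$ is constant and $S$ is binomial with parameters $N,\sigma$. Write $b_i=\mathbb P[S=i]$.

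Choose $\sigma'\in(\sigma,1)$ with $\frac{\sigma'(1-\sigma)}{(1-\sigma')\sigma}\le K^{h/2}$. Then $b_{i-1}\le K^{h/2}b_i$ for $1\le i\le\sigma'N$. Let $i$ be the integer with $t<w+hi\le t+h$. On $\{W\le t\}=\{S<i\}$ we have $W-t\le h(S-i+1)$.

If $i\le\sigma'N$, the conditional version of the left-hand side of (14) is at most
$$b_i\sum_{r\ge1}K^{hr/2-h(r-1)}=:ab_i.$$
If $i>\sigma'N$, put $\gamma=(\sigma'-\sigma)/2$. The same quantity is then at most
$$\mathbb P[S>(\sigma+\gamma)N]+K^{h(1-\gamma N)},$$
which decays exponentially in $N$ by Hoeffding's inequality. Since $N$ is binomial with parameters $n,p+p'$, averaging gives (14).

**[Construction of the blocks]**

Put
$$\xi=\eta^2/4,\qquad s=\log(a+K^h),\qquad t^*=t_A-h-\log(1/\xi).$$
For each level with $w_j=P(A\cap S_j)>0$, put
$$\theta_j=\min\{j-s,t^*\},\qquad m_j=\min\{M,\lfloor\theta_j+\log w_j\rfloor^+\}.$$
Open a block with $K^{m_j}$ cells, each of capacity $w_jK^{-m_j}$. The total capacity is $P(A)$.

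Process the atoms of $A$ in nonincreasing order of probability. Put each into any cell, in any block, that has enough free capacity. Reject the atom if there is no such cell. Let $\varrho$ be the total rejected mass.

**[Evaluation of the excess]**

Suppose that $\varrho>0$, and let $K^{-t}$ be the probability of the last rejected atom. At that moment the total free capacity equals the unplaced mass, which is at least $\varrho+P(A\cap\{W>t\})$.

Every cell then has free capacity below $K^{-t}$. Also $K^{m_j}\le1+w_jK^{\theta_j}$, and there are $O(n)$ levels. Hence
$$\varrho\le\Big(\sum_AP\min\{1,K^{\theta_J-t}\}-P(A\cap\{W>t\})\Big)+O(n)P_{\max}.$$

If $t\ge t_A-h$, the expression in parentheses is at most $K^{t^*-t}\le\xi$. Otherwise, $A$ contains every atom with $t<W\le t+h$. Since $\theta_J\le W-s$, the expression is then at most
$$K^{-s}\,\mathbb E[K^{W-t}1\{W\le t\}]-(1-K^{h-s})\,\mathbb P[t<W\le t+h]\le K^{-c_0n},$$
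by (14) and the choice of $s$. As $P_{\max}$ is exponentially small, we get $\varrho\le2\xi$ for small $c$ and large $n$.

Let $r_j$ be the final free capacity of block $j$. Then $\sum_jr_j=\varrho$, and block $j$ has mass $w_j-r_j$ and excess at most $r_j$.

Keep the blocks with $r_j\le\eta w_j/2$; these are $\eta$-blocks. The other blocks have total capacity at most $2\varrho/\eta\le\eta$. Map their atoms, and all rejected atoms, to $\Lambda$.

**[Evaluation of the length]**

We have
$$\sum_APL\ge\sum_jw_jm_j-M(\eta+\varrho)\ge\sum_jw_jm_j-2.$$
Truncation to $[0,M]$ is monotone and 1-Lipschitz, and $0\le W-\theta_J\le s+1+(W-t^*)^+$. Hence, on $A\cap S_j$,
$$f-m_j\le s+2+(W-t^*)^++\log\frac{\pi_j}{w_j}+|\log(\sqrt n\,\pi_j)|.$$
Multiply by $P$, sum over $A$, and apply (4) and (12). Since $t^*=t_A-2\log(1/\eta)-O(1)$, the lemma follows. ∎
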